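\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathbb W}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\title{\bf A short proof of the Wasserstein asymptotics for diffusions on four dimensional closed manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trevisan, Wang and Zhu found the leading term of the quadratic transport cost between the empirical measure of a diffusion on a closed four dimensional manifold and its invariant measure. We give a short proof of their theorem, with a smaller remainder. We compare the cost with the squared $H^{-1}$ norm by differentiating both along the heat flow. The comparison needs only second and fourth moments of the empirical measure.
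\end{abstract}

\section{Introduction and main result}

Let $M$ be a closed connected Riemannian manifold of dimension $d$, with distance $\rho$ and diameter $D$. Fix $V\in C^2(M)$, normalized so that $\mu:=e^V\vol$ has mass one, and write $\mu(g):=\int_M g\dd\mu$. Fix also a $C^1$ vector field $Z$ with $\mu(Zg)=0$ for all $g\in C^1(M)$. The operators
$$\hat L:=\Delta+\nabla V\cdot\nabla,\qquad L:=\hat L+Z$$
generate Markov semigroups $\hat P_t$ and $P_t$, both of which preserve $\mu$. We study the empirical measure
$$\mu_T:=\frac1T\int_0^T\delta_{X_t}\dd t$$
of the diffusion $X$ with generator $L$. Expectation for $X_0=x$ is denoted by $\E^x$, and the quadratic Wasserstein distance by $\W_2$.

By \cite{WZ,W,WWZ}, for large $T$ the cost $\E^x[\W_2^2(\mu_T,\mu)]$ has order
$$\begin{cases}T^{-1}&\text{if }d\le3,\\ T^{-1}\log T&\text{if }d=4,\\ T^{-2/(d-2)}&\text{if }d\ge5,\end{cases}$$
and for $d\le3$ the limiting constant is a spectral series. For $d=4$, Trevisan, Wang and Zhu \cite[Theorem 1.1]{TWZ} proved that the constant is $\vol(M)/(8\pi^2)$, with an error $O(\sqrt{\log\log T/\log T})$ uniform in $x$. We prove their theorem in the following slightly stronger form.

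\begin{theorem}\label{T1}
Let $d=4$. There is a constant $C=C(M,V,Z)$ such that, for all $T\ge3$,
$$\sup_{x\in M}\bigg|\frac T{\log T}\,\E^x\big[\W_2^2(\mu_T,\mu)\big]-\frac{\vol(M)}{8\pi^2}\bigg|\le\frac C{\sqrt{\log T}}.$$
\end{theorem}

As in \cite{TWZ}, we smooth $\mu_T$ by the heat flow and replace $\W_2$ by an $H^{-1}$ norm. This scheme comes from two dimensional random matching, where the linearization was proposed in \cite{CLPS} and justified in \cite{AST}. The proof in \cite{TWZ}, modelled on \cite{AG}, smooths for a time $(\log T)^\gamma/T$ with $\gamma>3$, and shows that the solution of a Poisson equation then has uniformly small Hessian with high probability. This takes bounds on three derivatives of the heat kernel, the Riesz transform, a Bernstein inequality and a covering argument. An optimality criterion and a stability estimate for flows turn the Hessian bound into a transport estimate, and a refined contractivity estimate undoes the smoothing. Schilling and Wu \cite{SW} obtained an analogue for a subordinated process, again through a Bernstein inequality. For independent samples in dimension two, finer expansions are now known \cite{GHO,Xu}, and these also use uniform Hessian bounds.

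None of the steps just listed is needed here. We work with the optimal potential $\psi$ from a density $u$ to the constant density. The Monge--Amp\`ere equation bounds $\hat L\psi-(u-1)$ from below by a quadratic error. Since this distribution has total mass zero, its total variation is quadratically small as well, with no assumption that $u$ is uniformly close to $1$. Along the heat flow, the same distribution governs the derivative of the linearization error. This gives a deterministic two-sided estimate, Lemma \ref{L:flow}, which is effective already at time $1/T$, where the smoothing is undone by an elementary bound.

The ingredients of this argument have well-known sources. Differentiating $\W_2$ along the heat flow goes back to Otto and Villani \cite{OV}. The one-sided use of the Monge--Amp\`ere equation is taken from transport proofs of logarithmic Sobolev inequalities \cite{C,CMS2}. Adding a small multiple of $\mu$ to bound the density from below is a device from \cite{AST,WZ}. No result of \cite{TWZ} is used, and the classical results we rely on are stated where they enter.

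Section \ref{S2} treats a regularization of $\mu_T$. Section \ref{S3} bounds the cost of regularizing, and Section \ref{S4} concludes. From now on $d=4$, $T\ge3$ and
$$\eps:=\frac1T,\qquad\theta:=\frac1{\log T}.$$
The symbol $\E$ refers to the stationary process, for which $X_0$ has law $\mu$. The constants $C$, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on $M$, $V$ and $Z$.

\section{Asymptotics for the regularized empirical measures}\label{S2}

Let $\hat p_t$ be the kernel of $\hat P_t$ with respect to $\mu$, and put
$$u_{T,t}:=\int_M\hat p_t(x,\cdot)\,\mu_T(\mathrm dx),\qquad \tilde\mu_T:=\big(\theta+(1-\theta)u_{T,\eps}\big)\mu .$$

\begin{theorem}\label{T2}
We have
$$\E\big[\W_2^2(\tilde\mu_T,\mu)\big]=\frac{\vol(M)}{8\pi^2}\,\frac{\log T}T+O\bigg(\frac{\sqrt{\log T}}T\bigg).$$
\end{theorem}

We first fix notation and recall two standard estimates. Write $\|\cdot\|_p$ for the norm of $L^p(\mu)$ and $\|\cdot\|_\infty$ for the supremum norm. Let $0<\lambda_1\le\lambda_2\le\cdots$ be the nonzero eigenvalues of $-\hat L$, with orthonormal eigenfunctions $\phi_i$. For $g\in L^2(\mu)$ with $\mu(g)=0$, set
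$$\|g\|_{-1}^2:=\sum_{i\ge1}\frac{\mu(g\phi_i)^2}{\lambda_i}=\|\nabla(-\hat L)^{-1}g\|_2^2 .$$
Then $\|g\|_{-1}\lesssim\|g\|_2$ and $|\mu(gh)|\le\|g\|_{-1}\|\nabla h\|_2$.

The first estimate is \cite[Theorem 1 and Lemma 2]{P}. If $u,v$ are continuous probability densities with respect to $\mu$ and $v\ge m>0$, then
\begin{equation}\label{peyre}
\W_2(u\mu,v\mu)\le2m^{-1/2}\|u-v\|_{-1}.
\end{equation}
This is the Benamou--Brenier bound for the path $s^2v+(1-s^2)u$, $0\le s\le1$, whose density is at least $s^2m$ and whose flux is $2s\nabla(-\hat L)^{-1}(v-u)$.

The second estimate concerns $Q_tg:=P_tg-\mu(g)$. For bounded Borel $g$,
\begin{equation}\label{nash}
\|Q_tg\|_\infty\lesssim t^{-2}\|g\|_1,\qquad t>0.
\end{equation}
We recall Nash's argument \cite{N}, which is insensitive to $Z$ because $\mu(hZh)=0$. For $\mu(h)=0$, the H\"older and Sobolev--Poincar\'e inequalities give $\|h\|_2^3\le\|h\|_1\|h\|_4^2\lesssim\|h\|_1\|\nabla h\|_2^2$. Hence
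$$\frac{\mathrm d}{\mathrm dt}\|Q_tg\|_2^2=-2\|\nabla Q_tg\|_2^2\le-\frac{\|Q_tg\|_2^3}{C\|g\|_1},$$
and so $\|Q_t\|_{L^1\to L^2}\lesssim t^{-1}$. The adjoint semigroup has generator $\hat L-Z$ and obeys the same bound, so $\|Q_t\|_{L^2\to L^\infty}\lesssim t^{-1}$. Now \eqref{nash} follows from $Q_t=Q_{t/2}Q_{t/2}$ and the continuity of $P_tg$. The case $Z=0$ reads $|\hat p_t-1|\lesssim t^{-2}$.

\subsection{Estimate of $\E[\|u_{T,\eps}-1\|_{-1}^2]$}

\begin{proposition}\label{P:var}
Uniformly in $i\ge1$ and $T\ge3$,
$$T\,\E\big[\mu_T(\phi_i)^2\big]=2\lambda_i^{-1}+O\big(\lambda_i^{-3/2}\big).$$
\end{proposition}

Before proving this, we deduce by a heat trace computation, as in \cite{TWZ}, that
\begin{equation}\label{energy}
T\,\E\big[\|u_{T,\eps}-1\|_{-1}^2\big]=\frac{\vol(M)}{8\pi^2}\log T+O(1).
\end{equation}
Multiplication by $e^{V/2}$ conjugates $-\hat L$ to $-\Delta+\frac12\Delta V+\frac14|\nabla V|^2$ on $L^2(\vol)$. By the min--max principle, the eigenvalues of $-\hat L$ and $-\Delta$ therefore differ by $O(1)$. The classical expansion $\tr e^{s\Delta}=(4\pi s)^{-2}(\vol(M)+O(s))$, see \cite{MP}, then gives
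$$\Theta(s):=\sum_{i\ge1}e^{-\lambda_is}=\frac{\vol(M)}{16\pi^2s^2}+O(s^{-1}),\qquad0<s\le1.$$
Since $\Theta$ decays exponentially at infinity,
\begin{align*}
\sum_{i\ge1}\frac{e^{-2\eps\lambda_i}}{\lambda_i^2}&=\int_{2\eps}^\infty(s-2\eps)\Theta(s)\dd s=\frac{\vol(M)}{16\pi^2}\log T+O(1),\\
\sum_{i\ge1}\lambda_i^{-5/2}&=\frac1{\Gamma(5/2)}\int_0^\infty s^{3/2}\Theta(s)\dd s<\infty.
\end{align*}
As $\|u_{T,\eps}-1\|_{-1}^2=\sum_i\lambda_i^{-1}e^{-2\eps\lambda_i}\mu_T(\phi_i)^2$, Proposition \ref{P:var} yields \eqref{energy}.

\begin{proof}[Proof of Proposition \ref{P:var}]
Drop the index $i$, and set
$$g_s:=\int_0^sP_r\phi\dd r,\qquad a:=\frac1T\int_0^T\mu(\phi g_s)\dd s.$$
Since $\E[\phi(X_t)\phi(X_{t+r})]=\mu(\phi P_r\phi)$, we have $T\,\E[\mu_T(\phi)^2]=2a$. Moreover, $g_0=0$ and $\partial_sg_s=\hat Lg_s+Zg_s+\phi$. Test this equation against $g_s$ and against $\phi$, and integrate over $[0,T]$:
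\begin{align*}
Ta&=\frac12\|g_T\|_2^2+\int_0^T\|\nabla g_s\|_2^2\dd s,\\
T(1-\lambda a)&=\mu(\phi g_T)-\int_0^T\mu(\phi Zg_s)\dd s.
\end{align*}
By Cauchy--Schwarz, the first identity controls the right side of the second:
$$|1-\lambda a|\le\sqrt{2a/T}+\|Z\|_\infty\sqrt a\lesssim\sqrt a.$$
As $\lambda\ge\lambda_1$, this gives $\lambda a\le1+C\sqrt{\lambda a}$, so $a\lesssim\lambda^{-1}$. Substituting back, we get $|1-\lambda a|\lesssim\lambda^{-1/2}$.
\end{proof}

\subsection{Estimate of the linearization error}

Since $\theta\log T=1$, Theorem \ref{T2} follows from \eqref{energy} and the next statement.

\begin{proposition}\label{P:lin}
We have
$$\E\Big[\big|\W_2^2(\tilde\mu_T,\mu)-(1-\theta)^2\|u_{T,\eps}-1\|_{-1}^2\big|\Big]\lesssim\frac{\sqrt{\log T}}T.$$
\end{proposition}

The proof rests on two deterministic lemmas and a fourth moment bound. We use the basic description of optimal maps on manifolds, due to McCann \cite{Mc} and to Cordero-Erausquin, McCann and Schmuckenschl\"ager \cite[Section 3, Proposition 4.1 and Theorem 4.2]{CMS}. For Alexandrov's theorem in (ii), see \cite[Chapter 14]{V}. For every positive continuous probability density $u$ with respect to $\mu$, there is a Lipschitz semiconvex function $\psi$, which we call the \emph{potential} of $u$, with the following properties.
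\begin{enumerate}
\item[(i)] The map $F:=\exp(\nabla\psi)$ sends $u\mu$ optimally to $\mu$, and $\rho(x,F(x))=|\nabla\psi(x)|$ a.e. There is a continuous $\chi$ with $\chi(y)-\psi(x)\le\rho(x,y)^2/2$ for all $x,y$, and
$$\W_2^2(u\mu,\mu)=\mu(u|\nabla\psi|^2)=2\mu(\chi)-2\mu(u\psi).$$
\item[(ii)] The Hessian $\nabla^2\psi$ exists a.e.\ in the sense of Alexandrov. The distributional Laplacian of $\psi$ is $(\tr\nabla^2\psi)\vol$ plus a nonnegative singular measure.
\item[(iii)] For a.e.\ $x$, the point $y=F(x)$ is not in the cut locus of $x$. Let $H$ be the Hessian of $\rho(\cdot,y)^2/2$ at $x$, and let $J$ be the Jacobian determinant of $\exp_x$ at $\nabla\psi(x)$. Then $A:=H+\nabla^2\psi(x)$ is nonnegative definite, and
$$u(x)\,e^{V(x)}=e^{V(y)}J\det A.$$
\end{enumerate}
The defect in the linearized equation $\hat L\psi=u-1$ is the functional
$$R_u(g):=\mu(\nabla\psi\cdot\nabla g)+\mu\big((u-1)g\big),\qquad g\in C^1(M).$$

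\begin{lemma}\label{L:defect}
For every positive continuous probability density $u$ and every $g\in C^1(M)$,
$$|R_u(g)|\lesssim\|u-1\|_2^2\,\|g\|_\infty.$$
\end{lemma}

\begin{proof}
In this proof $\hat L\psi$ denotes the a.e.\ defined function $\tr\nabla^2\psi+\nabla V\cdot\nabla\psi$. Take $x$ as in (iii) and put $r:=|\nabla\psi(x)|\le D$. Choose $K>0$ with $\mathrm{Ric}\ge-3K^2$. The Bishop and Laplacian comparison theorems give
$$J\le\Big(\frac{\sinh Kr}{Kr}\Big)^3\le e^{K^2r^2/2},\qquad \tr H\le1+3Kr\coth(Kr)\le4+K^2r^2.$$
By Taylor's formula, $V(y)-V(x)\le\nabla V\cdot\nabla\psi(x)+Cr^2$. Taking logarithms in (iii) and using $\log\det A\le\tr A-4$, we obtain the first of the bounds
$$\hat L\psi\ge\log u-C|\nabla\psi|^2,\qquad\hat L\psi\ge-C\qquad\text{a.e.}$$
The second follows from $\tr A\ge0$.

On $\{u\ge1/2\}$ we use the first bound, together with $\log u\ge(u-1)-(u-1)^2$ and $1\le2u$. On $\{u<1/2\}$ we use the second, together with $1\le4(u-1)^2$. In both cases
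$$u-1-\hat L\psi\le\omega:=C\big((u-1)^2+u|\nabla\psi|^2\big).$$
For $0\le h\in C^1(M)$, property (ii) gives $\mu(\nabla\psi\cdot\nabla h)\le-\mu(h\hat L\psi)$, and hence $R_u(h)\le\mu(\omega h)$. Since $R_u(1)=0$, the choice $h=\|g\|_\infty\pm g$ shows that
$$|R_u(g)|\le2\mu(\omega)\|g\|_\infty.$$
Finally, $\mu(\omega)=C\big(\|u-1\|_2^2+\W_2^2(u\mu,\mu)\big)\lesssim\|u-1\|_2^2$ by (i) and \eqref{peyre}.
\end{proof}

The next lemma holds for arbitrary $\eps>0$ and $\theta\in(0,1)$.

\begin{lemma}\label{L:flow}
Let $\nu\ge\theta\mu$ be a probability measure, and let $u_t:=\int_M\hat p_t(x,\cdot)\,\nu(\mathrm dx)$. Then
$$\Big|\W_2^2(u_\eps\mu,\mu)-\|u_\eps-1\|_{-1}^2\Big|\lesssim\theta^{-1/4}\|u_\eps-1\|_{-1}^{1/2}\int_\eps^\infty t^{-1/4}\|u_{t/2}-1\|_4^2\dd t.$$
\end{lemma}

\begin{proof}
The function $u_t\ge\theta$ is a classical solution of $\partial_tu_t=\hat Lu_t$ for $t>0$. Let $\psi_t$ be its potential and $w(t):=\W_2^2(u_t\mu,\mu)$. Integrating the inequality in (i) for $\psi_t$ against an optimal coupling of $u_s\mu$ and $\mu$, we find
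$$w(s)-w(t)\ge-2\mu\big((u_s-u_t)\psi_t\big),\qquad s,t>0.$$
All the $\psi_t$ are $D$-Lipschitz. Exchanging $s$ and $t$ thus shows that $|w(s)-w(t)|\lesssim\|u_s-u_t\|_1$, so $w$ is locally Lipschitz. Letting $s\to t$ from both sides, we get at every point of differentiability
$$w'(t)=-2\mu(\psi_t\hat Lu_t)=2\mu(\nabla\psi_t\cdot\nabla u_t).$$
By the spectral expansion, $\frac{\mathrm d}{\mathrm dt}\|u_t-1\|_{-1}^2=-2\|u_t-1\|_2^2$. Therefore
\begin{equation}\label{derivative}
\frac{\mathrm d}{\mathrm dt}\Big(w(t)-\|u_t-1\|_{-1}^2\Big)=2R_{u_t}(u_t-1)\qquad\text{for a.e. }t>0.
\end{equation}

We estimate the right side by interpolating between Lemma \ref{L:defect} and an energy bound. Let $t\ge\eps$ and $N:=\theta^{-1/2}\|u_\eps-1\|_{-1}$. By (i) and \eqref{peyre},
$$\theta\|\nabla\psi_t\|_2^2\le w(t)\le4\|u_t-1\|_{-1}^2\le4\|u_\eps-1\|_{-1}^2,$$
and consequently
\begin{equation}\label{crude}
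|R_{u_t}(g)|\le\big(\|\nabla\psi_t\|_2+\|u_t-1\|_{-1}\big)\|\nabla g\|_2\le3N\|\nabla g\|_2.
\end{equation}
Put $h:=u_{t/2}-1$. For $\delta>0$, split $u_t-1=\hat P_{t/2}h$ into the two $C^1$ functions
$$g_1:=\hat P_{t/2}\big(h1_{\{|h|\le\delta\}}\big),\qquad g_2:=\hat P_{t/2}\big(h1_{\{|h|>\delta\}}\big).$$
Then $\|g_1\|_\infty\le\delta$. Since $\lambda_ie^{-\lambda_it}\le1/t$,
$$\|\nabla g_2\|_2\le t^{-1/2}\|h1_{\{|h|>\delta\}}\|_2\le t^{-1/2}\delta^{-1}\|h\|_4^2.$$
Apply Lemma \ref{L:defect} to $g_1$, noting that $\|u_t-1\|_2\le\|h\|_4$, and apply \eqref{crude} to $g_2$. This gives
$$|R_{u_t}(u_t-1)|\lesssim\|h\|_4^2\,\inf_{\delta>0}\big(\delta+Nt^{-1/2}\delta^{-1}\big)=2N^{1/2}t^{-1/4}\|h\|_4^2.$$
Both $w(t)$ and $\|u_t-1\|_{-1}$ tend to zero as $t\to\infty$, so integrating \eqref{derivative} over $[\eps,\infty)$ proves the lemma.
\end{proof}

\begin{lemma}\label{L:four}
For $t\ge1/(2T)$, we have $\E\big[\|u_{T,t}-1\|_4^4\big]\lesssim(Tt)^{-2}$.
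\end{lemma}

\begin{proof}
Fix $y\in M$ and put $g:=\hat p_t(\cdot,y)-1$, so that $u_{T,t}(y)-1=\mu_T(g)$. We have $\mu(g)=0$, $\|g\|_1\le2$ and $\|g\|_\infty\lesssim t^{-2}$. Using \eqref{nash} for $s\ge t$ and $\|Q_s\|_{L^\infty\to L^\infty}\le2$ for $s<t$, we get for bounded $h$
$$\|Q_s(gh)\|_\infty\le k(s)\|h\|_\infty,\qquad k(s):=C\max\{s,t\}^{-2}.$$
Consider times $s_1<s_2<s_3<s_4$ with successive gaps $a,b,c$. By the Markov property and $\mu(g)=0$,
\begin{align*}
\E\Big[\prod_{j=1}^4g(X_{s_j})\Big]&=\mu\Big(gP_a\big(gP_b(gP_cg)\big)\Big)\\
&=\mu(gQ_ag)\,\mu(gQ_cg)+\mu\Big(gQ_a\big(gQ_b(gQ_cg)\big)\Big)\\
&\le4k(a)k(c)+2k(a)k(b)k(c).
\end{align*}
Integrate this bound over $s_1,a,b,c\in[0,T]$ and multiply by $4!\,T^{-4}$. Since $\int_0^\infty k(s)\dd s\lesssim t^{-1}$,
$$\E[\mu_T(g)^4]\lesssim(Tt)^{-2}+(Tt)^{-3}\lesssim(Tt)^{-2}.$$
It remains to integrate in $y$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:lin}]
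Apply Lemma \ref{L:flow} to $\nu=\theta\mu+(1-\theta)\mu_T$. Then $u_\eps\mu=\tilde\mu_T$ and $u_t-1=(1-\theta)(u_{T,t}-1)$. By H\"older's inequality, \eqref{energy} and Lemma \ref{L:four}, the expectation in the proposition is at most a constant times
\begin{align*}
&\theta^{-1/4}\,\E\big[\|u_{T,\eps}-1\|_{-1}^2\big]^{1/4}\int_\eps^\infty t^{-1/4}\,\E\big[\|u_{T,t/2}-1\|_4^4\big]^{1/2}\dd t\\
&\qquad\lesssim(\log T)^{1/4}\Big(\frac{\log T}T\Big)^{1/4}\,\frac1T\int_{1/T}^\infty t^{-5/4}\dd t=\frac{4\sqrt{\log T}}T.\qedhere
\end{align*}
\end{proof}

\section{Cost of the regularization}\label{S3}

\begin{lemma}\label{L:reg}
We have $\E\big[\W_2^2(\mu_T,\tilde\mu_T)\big]\lesssim1/T$.
\end{lemma}

\begin{proof}
Let $\iota$ be a smooth embedding of $M$ in a Euclidean space, and put $h_x(y):=|\iota(x)-\iota(y)|^2$. By compactness, $\rho(x,y)^2\lesssim h_x(y)$ and $\|\hat Lh_x\|_\infty\lesssim1$. Since $h_x(x)=0$, the second bound gives $\hat P_\eps h_x(x)\lesssim\eps$. The coupling $\hat p_\eps(x,y)\,\mu_T(\mathrm dx)\mu(\mathrm dy)$ now shows that
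$$\W_2^2(\mu_T,u_{T,\eps}\mu)\lesssim\eps=1/T.$$
The density of $\tilde\mu_T$ is at least $\theta$ and differs from $u_{T,\eps}$ by $\theta(1-u_{T,\eps})$. By \eqref{peyre} and \eqref{energy},
$$\E\big[\W_2^2(u_{T,\eps}\mu,\tilde\mu_T)\big]\le4\theta\,\E\big[\|u_{T,\eps}-1\|_{-1}^2\big]\lesssim1/T.$$
The triangle inequality completes the proof.
\end{proof}

\section{Proof of Theorem \ref{T1}}\label{S4}

Let $G(x):=\E^x[\W_2^2(\mu_T,\mu)]$. This is a bounded Borel function with $\mu(G)=\E[\W_2^2(\mu_T,\mu)]$. By the triangle inequality and Lemma \ref{L:reg},
$$\Big|\mu(G)^{1/2}-\E\big[\W_2^2(\tilde\mu_T,\mu)\big]^{1/2}\Big|\lesssim T^{-1/2}.$$
Together with Theorem \ref{T2}, this settles the stationary case:
\begin{equation}\label{stationary}
\mu(G)=\frac{\vol(M)}{8\pi^2}\,\frac{\log T}T+O\bigg(\frac{\sqrt{\log T}}T\bigg).
\end{equation}

We pass to a fixed starting point by a time shift and Doeblin's contraction argument. By \eqref{nash}, we can fix $s>0$, independent of $T$, such that $\|Q_sg\|_\infty\le\frac12\|g\|_1$ for all bounded Borel $g$. Taking $g=G$ and $g=G-\mu(G)$ gives
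\begin{equation}\label{doeblin}
P_sG\le\frac32\mu(G)\lesssim\frac{\log T}T,\qquad\|P_sG-\mu(G)\|_\infty\le\frac12\|G-\mu(G)\|_\infty.
\end{equation}
By the Markov property, $P_sG(x)=\E^x[\W_2^2(\mu_T',\mu)]$, where $\mu_T':=\frac1T\int_s^{T+s}\delta_{X_t}\dd t$. The measures $\mu_T$ and $\mu_T'$ share all but at most $s/T$ of their mass, so $\W_2^2(\mu_T,\mu_T')\le D^2s/T$. Hence
$$\big|\sqrt G-\sqrt{P_sG}\big|\le D\sqrt{s/T}\qquad\text{on }M.$$
The first bound in \eqref{doeblin} turns this into $\|G-P_sG\|_\infty\lesssim\sqrt{\log T}/T$. The second then gives
$$\|G-\mu(G)\|_\infty\le2\|G-P_sG\|_\infty\lesssim\frac{\sqrt{\log T}}T.$$
Combining this with \eqref{stationary} and multiplying by $T/\log T$ proves Theorem \ref{T1}. \qed

\end{document}
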